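\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SCM}{\mathfrak{M}}
\newcommand{\CM}{\operatorname{CM}}
\newcommand{\QP}{\operatorname{QP}}
\newcommand{\KR}{\operatorname{KR}}
\newcommand{\Caa}{C_{a'\leftarrow a}}

\title{Which counterfactuals are monotone transports?\\ A short proof by comparison of potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
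A causal model matches the outcomes of an individual under different interventions. The main theorem of De Lara and Ganassali determines when these matchings are cyclically monotone transports and when they preserve multivariate quantiles. Its proof rests on McCann's uniqueness theorem and on the inversion of monotone transports by convex duality.

We first prove this theorem in full generality without assuming either result. One inequality between two potentials, together with Fubini's theorem, replaces both. The whole argument takes about a page and uses no derivative, no convex conjugate and no moment condition.

We then turn to the companion theorem for acyclic models. One of its implications is false as stated, and we give a counterexample in the plane. We prove that implication under a support condition, and all the others under the original hypotheses.
\end{abstract}

\section{Introduction}

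\paragraph{Counterfactuals as transports}
Experiments reveal the law of an outcome under each treatment, but not how the outcomes of one individual are related across treatments. One may supply this relation through a structural causal model (SCM), or directly through a transport map \citep{delara2024,torous2024}. \citet{source} ask when the two choices agree. Their main theorem (\emph{Relations for general SCMs}, Section~4.1.1 there) answers this for cyclically monotone and quantile-preserving transports. Its companion (\emph{Relations for acyclic SCMs}, Section~4.1.2 there) brings in the Knothe--Rosenblatt transport.

\paragraph{Where the difficulty lies}
The main theorem combines changes of variables with two analytic facts: a cyclically monotone transport between densities is unique, and it is invertible. Since no moments are assumed, the usual argument through optimality for the quadratic cost does not apply. The existing proof takes uniqueness from \citet{mccann1995}, who relies on a geometric lemma of Aleksandrov and a nonsmooth implicit function theorem. It then obtains invertibility by differentiating convex conjugates.

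We use instead the fact that \emph{two real random variables that are ordered and have the same law are almost surely equal}. Applied to a difference of potentials, it places any two cyclically monotone transports in a single monotone set. By Fubini's theorem, such a set is almost everywhere a graph in each direction. One direction gives uniqueness and the other gives injectivity.

\paragraph{Paper outline}
Section~\ref{sec:transport} treats transport maps and Section~\ref{sec:causal} recalls the causal setting. Section~\ref{sec:meet} states the two theorems and the counterexample. Section~\ref{sec:further} compares our proof with earlier work. Proofs are in the appendices. The complete proof of the main result, Theorem~\ref{thm:main}, consists of the first three proofs of Appendix~\ref{app:A} and the first proof of Appendix~\ref{app:C}.

\subsection*{Basic notation}
Let $[d]=\{1,\dots,d\}$ and $x_{<i}=(x_1,\dots,x_{i-1})$, with $x_{\le i}$ and $x_{>i}$ defined likewise. Densities are taken with respect to Lebesgue measure. Maps are Borel and may be defined only on a Borel set of full measure. We write $\T(\mu,\nu)$ for the set of maps $T$ whose pushforward $T\sharp\mu$ equals $\nu$.

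A map has a property, such as monotonicity or injectivity, \emph{$\mu$-a.e.} if its restriction to some Borel set of full $\mu$-measure has it. An injective Borel map between Borel subsets of Euclidean spaces sends Borel sets to Borel sets \citep[Theorem~15.1]{kechris1995}. We use this fact only to ensure that images and inverses are measurable.

\section{Recognizing monotone matchings}\label{sec:transport}

\subsection{Cyclically monotone and quantile-preserving maps}

\begin{definition}[Cyclic monotonicity]
A set $\Gamma\subseteq\R^d\times\R^d$ is \emph{cyclically monotone} (CM) if
\begin{equation}\label{eq:cycle}
\sum_{k=1}^m\langle x^{(k)},y^{(k)}-y^{(k+1)}\rangle\ge0
\end{equation}
for all $m\ge1$ and all $(x^{(k)},y^{(k)})\in\Gamma$, with indices taken modulo $m$. It is \emph{monotone} if this holds for $m=2$, that is, if $\langle x-x',y-y'\rangle\ge0$ on $\Gamma$. A map is CM if its graph is.
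\end{definition}

The sum in \eqref{eq:cycle} equals $\sum_k\langle y^{(k)},x^{(k)}-x^{(k-1)}\rangle$, so both notions are symmetric in $x$ and $y$. The next two lemmas are classical, and we reprove each in a few lines.

\begin{lemma}[Potentials]\label{lem:potential}
For every nonempty CM set $\Gamma$, there is a lower semicontinuous convex function $\psi:\R^d\to\R\cup\{+\infty\}$ such that, for all $(x,y)\in\Gamma$ and $z\in\R^d$,
\begin{equation}\label{eq:potential}
\psi(y)<\infty\qquad\text{and}\qquad\psi(z)\ge\psi(y)+\langle x,z-y\rangle .
\end{equation}
\end{lemma}

\begin{lemma}[Monotone sets are almost graphs]\label{lem:graph}
If $\Gamma$ is monotone, then for every $x$ outside a Lebesgue-null Borel set there is at most one $y$ with $(x,y)\in\Gamma$.
\end{lemma}

They give all the analysis that the main theorem needs.

\begin{proposition}[Uniqueness and injectivity]\label{prop:unique}
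Suppose that $\mu$ has a density and that $T,T'\in\T(\mu,\nu)$ are CM $\mu$-a.e. Then $T=T'$ $\mu$-a.e. If $\nu$ also has a density, then $T$ is injective $\mu$-a.e.
\end{proposition}

This unique transport is denoted $\CM(\mu,\nu)$. Given a reference measure $p_0$, and assuming that $p_0,\mu,\nu$ have densities, the \emph{quantile-preserving} transport is
\[
\QP(\mu,\nu;p_0):=\CM(p_0,\nu)\circ\CM(p_0,\mu)^{-1}.
\]
The map $\CM(\mu,\nu)$ exists whenever $\mu$ has a density \citep{mccann1995}. Our proofs do not depend on this, because each side of each equivalence below provides the CM maps involved.

\subsection{Triangular monotone maps}

This subsection serves only the acyclic case.

\begin{definition}[Triangular and diagonal maps]
A map $T:E\to\R^d$, with $E\subseteq\R^d$, is called
\begin{itemize}
\item \emph{triangular} if $x_{\le i}=x'_{\le i}$ implies $T_i(x)=T_i(x')$;
\item \emph{triangular monotone} (TM) if $x_{<i}=x'_{<i}$ and $x_i\le x'_i$ imply $T_i(x)\le T_i(x')$;
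\item \emph{diagonal non-decreasing} if $x_i\le x'_i$ implies $T_i(x)\le T_i(x')$.
\end{itemize}
Here $x,x'$ range over $E$ and $i$ over $[d]$. Each property implies the preceding one.
\end{definition}

For $\mu,\nu$ with densities, the Knothe--Rosenblatt map $\KR(\mu,\nu)$ matches conditional quantiles one coordinate after another \citep{rosenblatt1952}. We only use that it belongs to $\T(\mu,\nu)$ and is TM $\mu$-a.e., which holds by construction.

\begin{lemma}[Triangular uniqueness]\label{lem:TM}
Let $T,T'\in\T(\mu,\nu)$ be TM $\mu$-a.e., and let $X\sim\mu$. If $X_{<i}$ is a Borel function of $T(X)_{<i}$ for every $i\in[d]$, then $T=T'$ $\mu$-a.e.
\end{lemma}

\begin{lemma}[Triangular CM maps on a convex domain]\label{lem:diagonal}
Let $O\subseteq\R^d$ be nonempty, open and convex. A map that is triangular and CM Lebesgue-a.e.\ on $O$ is diagonal non-decreasing Lebesgue-a.e.\ on $O$.
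\end{lemma}

\section{Counterfactual maps: the setting}\label{sec:causal}

\subsection{General SCMs}

We work in the framework of \citet[Section~3]{source}. An SCM $\M$ has a treatment with values in $\A$ and real outcomes $X_1,\dots,X_d$. Each variable is a measurable function of its own real noise and of its parents in a directed graph, which may have cycles. The noises are independent. Those of the outcomes form a vector $U$ with law $Q=\otimes_{i=1}^dQ_i$ on a product of Borel sets $\U=\times_{i=1}^d\U_i$.

The class $\SCM$ consists of the models meeting two conditions. First, the structural equations are uniquely solvable, both for all variables and for the outcomes given the treatment. Setting the treatment to $a\in\A$ thus produces the outcome $g_a(U)$ for a Borel map $g_a:\U\to\R^d$. Second, every $g_a$ is injective. The \emph{interventional marginals} and the \emph{counterfactual maps} are
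\[
P_a:=g_a\sharp Q,\qquad\Caa:=g_{a'}\circ g_a^{-1}\in\T(P_a,P_{a'}).
\]

\subsection{Acyclic SCMs}

In the subclass $\SCM_{acy}$, the graph is acyclic, the outcomes are numbered in a topological order, and the mechanism of each outcome is injective in its noise. Allowing mechanisms to ignore some of their arguments, we can write
\begin{equation}\label{eq:recursion}
g_a(u)_i=f_i\bigl(a,g_a(u)_{<i},u_i\bigr),\qquad\text{with every }f_i(a,x_{<i},\cdot)\text{ injective}.
\end{equation}
We need a single consequence of this recursion.

\begin{lemma}[Common prefixes]\label{lem:prefix}
If $\M\in\SCM_{acy}$, then for all $a\in\A$, $u,u'\in\U$ and $i\in[d]$,
\[
u_{\le i}=u'_{\le i}\iff g_a(u)_{\le i}=g_a(u')_{\le i}.
\]
\end{lemma}

\section{When counterfactual maps are monotone transports}\label{sec:meet}

\begin{definition}[Comonotonicity]
Let $E\subseteq\U$. Two maps $g,g':E\to\R^d$ are \emph{cyclically comonotone} if $\{(g(u),g'(u)):u\in E\}$ is CM. They are \emph{diagonally comonotone} if
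\begin{equation}\label{eq:comonotone}
\bigl(g(u)_i-g(u')_i\bigr)\bigl(g'(u)_i-g'(u')_i\bigr)\ge0
\end{equation}
for every $i\in[d]$ and all $u,u'\in E$ that differ only in coordinate $i$.
\end{definition}

As in \citet{source}, almost-everywhere qualifiers are left implicit. Equalities and properties of maps hold a.e.\ for the measure on their domain ($P_a$, $Q$ or $p_0$), and the null sets may depend on $a$ and $a'$. This reading is forced. Indeed, take $Q$ uniform on $[0,1]$, let $g_0$ be the identity, and let $g_1$ exchange $0$ and $1$ while fixing all other points. Then $C_{1\leftarrow0}=\CM(P_0,P_1)$ a.e., yet $g_0$ and $g_1$ are not comonotone everywhere.

\subsection{General case}

\begin{theorem}[\citealp{source}]\label{thm:main}
Let $\M\in\SCM$, and suppose that $p_0$ and all the $P_a$ have densities.
\begin{itemize}
\item[$(i)$] $\Caa=\CM(P_a,P_{a'})$ for all $a,a'\in\A$ if and only if $g_a$ and $g_{a'}$ are cyclically comonotone for all $a,a'\in\A$.
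\item[$(ii)$] $\Caa=\QP(P_a,P_{a'};p_0)$ for all $a,a'\in\A$ if and only if there is an injective $\Phi\in\T(p_0,Q)$ such that $g_a\circ\Phi$ is CM for all $a\in\A$.
\end{itemize}
\end{theorem}

Both sides of $(ii)$ turn out to say that $g_a^{-1}\circ\CM(p_0,P_a)$, the map from ranks to noises, does not depend on $a$. The proof also shows that $\Phi$ is a.e.\ unique and that its injectivity need not be assumed.

\subsection{Acyclic case}

\begin{theorem}[Acyclic SCMs, corrected form]\label{thm:acy}
Let $\M\in\SCM_{acy}$, suppose that all the $P_a$ have densities, and fix $a,a'\in\A$.
\begin{itemize}
\item[$(i)$] If $\Caa$ is diagonal non-decreasing, then $\Caa=\CM(P_a,P_{a'})=\KR(P_a,P_{a'})$.
\item[$(ii)$] $\Caa=\KR(P_a,P_{a'})$ if and only if $g_a$ and $g_{a'}$ are diagonally comonotone.
\item[$(iii)$] Suppose that the density of $P_a$ is positive a.e.\ on an open convex set and vanishes outside it. If $\Caa=\CM(P_a,P_{a'})$, then $\Caa$ is diagonal non-decreasing.
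\end{itemize}
\end{theorem}

\citet{source} state these three claims, for all pairs $a,a'$ at once, without the support condition in $(iii)$. That condition covers every positive density on $\R^d$, and it cannot simply be dropped.

\begin{example}[CM counterfactuals that are not KR]\label{ex:counter}
Take a binary treatment $A$ without parents, $U_1$ uniform on $[0,2)$, $U_2$ uniform on $[0,1)$, and
\[
X_1=U_1-2A\,\mathbf 1_{\{U_1\ge1\}},\qquad
X_2=U_2+(3+2A)\,\mathbf 1_{\{X_1\notin[0,1)\}}.
\]
This model belongs to $\SCM_{acy}$. With $S=[0,1)^2$, the law $P_0$ is uniform on $S\cup(S+(1,3))$ and $P_1$ is uniform on $S\cup(S+(-1,5))$. The map $C_{1\leftarrow0}$ fixes $S$ and translates the other square by $(-2,2)$. We have $x_2-x_1<1$ on $S$ and $x_2-x_1>1$ on $S+(1,3)$. On both squares, $C_{1\leftarrow0}$ is therefore the gradient of the convex function
\[
x\mapsto\tfrac12\|x\|^2+2\max(0,\,x_2-x_1-1).
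\]
Hence $C_{1\leftarrow0}$ is CM, and so is its inverse. It follows that $\Caa=\CM(P_a,P_{a'})$ for all $a,a'\in\{0,1\}$.

However, the first component of $C_{1\leftarrow0}$ is nonnegative when $x_1<1$ and negative when $x_1\ge1$, and both events have probability $1/2$. So $C_{1\leftarrow0}$ is not TM on any set of full measure. It is neither diagonal non-decreasing nor equal to $\KR(P_0,P_1)$.
\end{example}

The example also contradicts the proposition on triangular CM maps in \citet[Section~2.5]{source}. The last step of its proof integrates a Jacobian that is controlled only $\mu$-a.e., while a path between two points may cross a region without mass.

\section{Further discussions}\label{sec:further}

\subsection{On what has been simplified}

Table~\ref{tab:comparison} compares the two routes. The first three rows concern Theorem~\ref{thm:main} and the last two concern Theorem~\ref{thm:acy}.

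\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.9cm}|p{5.9cm}|p{4.9cm}|}
\hline
Step & Existing proof & Present proof\\
\hline
Uniqueness of CM transports & McCann's theorem, through Aleksandrov's lemma and a nonsmooth implicit function theorem & Inequality \eqref{eq:key} and Lemma~\ref{lem:graph}\\
\hline
Invertibility & Convex conjugates, their a.e.\ differentiability, and McCann's theorem again & Lemma~\ref{lem:graph} with $x$ and $y$ exchanged\\
\hline
QP criterion & Two separate implications & Both sides reduce to one identity\\
\hline
KR criterion & Recursive formulas for $g_a$ and $g_a^{-1}$ & Common prefixes\\
\hline
Diagonality & Aleksandrov's second differentiability theorem (with the gap noted above) & Mollification\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\end{table}

The main gain lies in the first two rows. The change of variables behind Theorem~\ref{thm:main}$(i)$ already took one line, and we keep it.

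\subsection{Related works}

Cyclic comonotonicity and that change of variables come from \citet{torous2024}. The map $g_a^{-1}\circ\CM(p_0,P_a)$ is the witness that \citet{source} use for one direction of $(ii)$. The idea behind Lemma~\ref{lem:diagonal}, that a symmetric triangular Jacobian is diagonal, is also taken from them.

Lemma~\ref{lem:potential} and its proof are due to \citet[Theorem~24.8]{rockafellar1970}. Sharper forms of Lemma~\ref{lem:graph} appear in \citet{alberti1999}. Lemma~\ref{lem:TM} is a special case of the known uniqueness of increasing triangular maps \citep{bogachev2005}.

The uniqueness in Proposition~\ref{prop:unique} is a result of \citet{mccann1995}, who also covers some singular measures. His geometric method has recently been adapted to infinite measures by \citet{reber2026}. Our argument is closer to the duality proof under finite second moments \citep[Theorem~2.12]{villani2003}, in which potentials cancel because the marginals agree. \citet{schachermayer2009} extend this cancellation to non-integrable potentials by truncation, in order to prove that cyclically monotone plans are optimal. We apply a bounded increasing function to the \emph{difference} of two potentials on the target space, so that no transport cost is ever integrated. We do not know a reference for this variant, although it may be familiar to specialists.

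\section{Conclusion}

The characterization of CM and QP counterfactuals follows from Rockafellar's construction, Fubini's theorem and a comparison of two random variables with the same law. The characterization of KR counterfactuals is just as elementary. By contrast, acyclicity alone does not make CM counterfactuals triangular monotone: the geometry of the support matters.

\appendix

\section{Proofs of Section 2}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $(x^{(0)},y^{(0)})\in\Gamma$ and set
\[
\psi(z):=\sup\sum_{k=0}^m\langle x^{(k)},y^{(k+1)}-y^{(k)}\rangle,\qquad y^{(m+1)}:=z,
\]
where the supremum runs over $m\ge0$ and $(x^{(k)},y^{(k)})\in\Gamma$ for $1\le k\le m$. As a supremum of affine functions, $\psi$ is convex and lower semicontinuous. Keeping only the chains with $m\ge1$ and last pair $(x,y)$ gives $\psi(z)\ge\psi(y)+\langle x,z-y\rangle$. Since $\psi(y^{(0)})\le0$ by \eqref{eq:cycle}, the choice $z=y^{(0)}$ shows that $\psi(y)<\infty$.
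\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The closure of $\Gamma$ is monotone, so assume that $\Gamma$ is closed. For $i\in[d]$ and rationals $s<t$, let $N_{i,s,t}$ be the set of $x$ admitting pairs $(x,y),(x,y')\in\Gamma$ with $y_i\le s$ and $y'_i\ge t$. These countably many sets cover all points with two images. Each is a projection of a closed set, hence $\sigma$-compact.

Let $e_i$ be the $i$th basis vector. If $x$ and $x+re_i$ both belonged to $N_{i,s,t}$ with $r>0$, monotonicity would give $r(s-t)\ge0$, which is false. So every line parallel to $e_i$ meets $N_{i,s,t}$ at most once, and $N_{i,s,t}$ is null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Restrict $T,T'$ to a set of full measure on which both are CM, and let $\psi,\psi'$ be the potentials of their graphs. Let $X\sim\mu$, $Y=T(X)$ and $Y'=T'(X)$. Both $Y$ and $Y'$ have law $\nu$. By \eqref{eq:potential}, both potentials are thus finite $\nu$-a.e., and almost surely
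\begin{equation}\label{eq:key}
\psi(Y')-\psi(Y)\ \ge\ \langle X,Y'-Y\rangle\ \ge\ \psi'(Y')-\psi'(Y).
\end{equation}
Hence $h:=\arctan(\psi-\psi')$ satisfies $h(Y')\ge h(Y)$. These two bounded variables have the same mean, so equality holds almost surely throughout \eqref{eq:key}.

By \eqref{eq:potential}, the pair $(X,Y)$ lies in
\[
\Gamma:=\{(x,y):y\text{ minimizes }\psi-\langle x,\cdot\rangle\},
\]
and by equality on the left of \eqref{eq:key}, so does $(X,Y')$. Adding the minimality inequalities of two pairs shows that $\Gamma$ is monotone. As $X$ has a density, Lemma~\ref{lem:graph} gives $Y=Y'$ almost surely.

Finally, Lemma~\ref{lem:graph} applied to the set of pairs $(T(x),x)$ yields a Lebesgue-null set $N$ such that $T$ is injective outside $T^{-1}(N)$. If $\nu$ has a density, then $\mu(T^{-1}(N))=\nu(N)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:TM}]
Restrict both maps to a set $E$ of full measure on which they are TM, and put $Y=T(X)$ and $Y'=T'(X)$. Assume by induction that $Y_{<i}=Y'_{<i}$ almost surely. Then $X_{<i}$ is the same Borel function of $Y_{<i}$ and of $Y'_{<i}$, so $(X_{<i},Y_i)$ and $(X_{<i},Y'_i)$ have the same law.

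For each rational $t$, the sets $\{T_i\le t\}$ and $\{T'_i\le t\}$ therefore have equal conditional probabilities given $X_{<i}$. On each slice $\{x\in E:x_{<i}=z\}$, one of them contains the other, since both are initial segments for the order of $x_i$. So they differ by a $\mu$-null set, and $Y_i=Y'_i$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diagonal}]
Let $T$ be triangular and CM on a set $E\subseteq O$ with $O\setminus E$ null. Lemma~\ref{lem:potential}, applied to the pairs $(T(x),x)$, gives a convex function $\varphi$ that is finite on $E$ and has subgradient $T(x)$ at every $x\in E$. Since $E$ is dense in the open set $O$, the function $\varphi$ is finite on $O$. It is thus locally Lipschitz there, with $\nabla\varphi=T$ a.e.

Let $\rho_\varepsilon\ge0$ be a standard mollifier supported in the closed ball $B_\varepsilon$. On the open convex set $O_\varepsilon:=\{x:x+B_\varepsilon\subseteq O\}$, define
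\[
T^\varepsilon:=T*\rho_\varepsilon=\nabla(\varphi*\rho_\varepsilon).
\]
This smooth map is triangular, because $x_{\le i}=x'_{\le i}$ implies $T_i(x-z)=T_i(x'-z)$ for a.e.\ $z\in B_\varepsilon$. Its Jacobian is also the Hessian of a convex function, so it is diagonal with nonnegative entries. Integrating along the segment from $x$ to $x'$ in $O_\varepsilon$ gives
\[
x_i\le x'_i\implies T^\varepsilon_i(x)\le T^\varepsilon_i(x').
\]
Letting $\varepsilon\to0$ gives the same implication for $T$ on the set of its Lebesgue points.
\end{proof}

\section{Proofs of Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
By induction on $i$, either side implies both $u_{<i}=u'_{<i}$ and $g_a(u)_{<i}=g_a(u')_{<i}$. By \eqref{eq:recursion}, $g_a(u)_i$ and $g_a(u')_i$ are then the images of $u_i$ and $u'_i$ under the same injective function.
\end{proof}

\section{Proofs of Section 4}\label{app:C}

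\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item $(i)$.} For a Borel set $E\subseteq\U$, we have $P_a(g_a(E))=Q(E)$, and the graph of $\Caa$ over $g_a(E)$ is $\{(g_a(u),g_{a'}(u)):u\in E\}$. So $g_a$ and $g_{a'}$ are cyclically comonotone exactly when $\Caa$ is CM. By Proposition~\ref{prop:unique}, this means that $\Caa=\CM(P_a,P_{a'})$.

\emph{Item $(ii)$.} Either side provides the maps $T_a:=\CM(p_0,P_a)$. By Proposition~\ref{prop:unique}, the map $\Phi_a:=g_a^{-1}\circ T_a\in\T(p_0,Q)$ is injective,\footnote{That is, injective on a Borel set $B$ of full measure. To obtain a version injective on all of $\R^d$, choose an uncountable null Borel set $K\subseteq B$ and a Borel injection $\theta:K\cup B^c\to K$, which exists because uncountable Borel subsets of $\R^d$ are Borel isomorphic \citep[Theorem~15.6]{kechris1995}. Then replace $\Phi_a$ by $\Phi_a\circ\theta$ on the $p_0$-null set $K\cup B^c$.} and every $\Phi\in\T(p_0,Q)$ satisfies
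\[
g_a\circ\Phi\text{ is CM}\iff g_a\circ\Phi=T_a\iff\Phi=\Phi_a .
\]
Since $T_a\sharp p_0=P_a$, composing with $T_a$ also gives
\[
\Caa=T_{a'}\circ T_a^{-1}\iff g_{a'}\circ\Phi_a=T_{a'}\iff\Phi_a=\Phi_{a'} .
\]
Both sides of $(ii)$ thus say that $\Phi_a$ does not depend on $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acy}]
Write $C=\Caa$ and $X=g_a(U)$. By Lemma~\ref{lem:prefix}, $C$ is triangular, and $u_{<i}\mapsto g_{a'}(u)_{<i}$ is a well-defined Borel injection. So $U_{<i}$, and hence $X_{<i}$, is a Borel function of $C(X)_{<i}=g_{a'}(U)_{<i}$. Lemma~\ref{lem:TM} yields
\begin{equation}\label{eq:KR}
C=\KR(P_a,P_{a'})\iff C\text{ is TM}.
\end{equation}

\emph{Item $(i)$.} A diagonal non-decreasing map is TM. It is also CM, since the sum in \eqref{eq:cycle} splits into $d$ scalar sums, each nonnegative by the rearrangement inequality. Conclude with \eqref{eq:KR} and Proposition~\ref{prop:unique}.

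\emph{Item $(ii)$.} Take $g=g_a$ and $g'=g_{a'}$ in \eqref{eq:comonotone}. By Lemma~\ref{lem:prefix}, $C$ is TM on $g_a(E)$ exactly when \eqref{eq:comonotone} holds for all $i$ and all $u,u'\in E$ with $u_{<i}=u'_{<i}$. This implies diagonal comonotonicity on $E$.

Conversely, suppose that diagonal comonotonicity holds on a Borel set $E$ of full measure. Let $E'$ be the set of $u\in E$ such that, for every $i<d$, the section $\{w:(u_{\le i},w)\in E\}$ has full measure for $\otimes_{j>i}Q_j$. By Fubini's theorem, $Q(E')=1$. Given $u,u'\in E'$ with $u_{<i}=u'_{<i}$, choose $w$ in both of their sections (there is nothing to choose if $i=d$). The points $(u_{\le i},w)$ and $(u'_{\le i},w)$ belong to $E$ and differ only in coordinate $i$, so they satisfy \eqref{eq:comonotone}. Replacing the tails by $w$ does not change the $i$th components of $g_a$ and $g_{a'}$, so $u$ and $u'$ satisfy it too. Hence $C$ is TM on $g_a(E')$, and \eqref{eq:KR} concludes.

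\emph{Item $(iii)$.} On the given open convex set, $P_a$ and Lebesgue measure have the same null sets. As $C$ is triangular and CM, Lemma~\ref{lem:diagonal} applies.
\end{proof}

\end{document}
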